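# Learning LQG Controllers from Few Noise Samples: A Sharp Law Free of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-based linear quadratic Gaussian (LQG) design of Liu, Sun, Wang, Bullo and Chen obtains the steady-state Kalman gain from a semi-definite program whose objective contains the noise covariances. This paper asks how many noise samples are needed if sample covariances are used instead.

Suppose that the system matrices are available, the standard Riccati conditions hold, and the process and measurement noises are independent, white and log-concave. With $n_y$ outputs and $N\ge128n_y$ samples, the expected error covariance and control cost are within a factor $1+cn_y/N$ of the linear optimum, where $c$ is an absolute constant. The state dimension, the time constants and the conditioning of the plant do not enter. For Gaussian noise and fixed $n_y$, the minimax relative loss over plants of all orders is $(n_y+1+o(1))/N$. When the system matrices are also unknown and there are at least $n_y+3$ states, we determine the required length of a single Gaussian-noise experiment in the small-noise limit, up to a constant factor in the number of samples beyond those needed for identification.

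## I. Introduction

A Kalman filter combines a model of the dynamics with a model of the noise. Data-driven control has concentrated on the first of these. Linear quadratic regulators (LQR) can be computed from input-state data [2], and observer-based controllers from input-state-output data [3].

Liu, Sun, Wang, Bullo and Chen [1] extended this approach to LQG control. They record states offline, use only outputs online, and compute the Kalman gain by a semi-definite program (SDP). The data determine the constraints of this SDP. Its objective contains the noise covariances $N_x$ and $N_y$, which the designer must still supply. A wrong guess can degrade the filter by an arbitrarily large factor (Section V-A).

Recorded states offer a remedy, because the residuals of a noisy experiment are samples of the noise. However, a sample covariance of a nondegenerate $n_x$-dimensional process noise is singular until there are $n_x$ samples. This is a concern when the state is large, which is one of the motivations given in [1]. One might also expect that a filter with a long memory requires a long experiment.

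The goal of this paper is to find how many noise samples are actually needed. We show that the answer depends only on the number of outputs and the desired accuracy. A sample covariance of rank far below $n_x$ gives a stable and nearly optimal filter, without regularization.

Several lines of work are related. Estimating noise covariances for Kalman filtering is classical [4], [5], and has recently been combined with data-driven design [6]. Finite-sample guarantees are known for learning the gain from outputs [7], [8], for identification followed by filtering [9], and for data-driven LQG formulas [10]. The bounds in [7] are logarithmic in the dimension. Instance-specific lower bounds for learning LQG controllers from input-output data are given in [11]. The constants or burn-in times in these guarantees depend on the plant. Our data are more informative than output data, and with a known model our bounds have no such dependence.

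The closest plant-independent result we know is static. The Reed–Mallett–Brennan rule [12] gives the loss of a linear combiner built from a sample covariance. In its real Gaussian form, regression on $n_y$ variables from $N$ samples has expected relative loss $n_y/(N-n_y-1)$; see [13]. A steady-state Kalman filter regresses on infinitely many past outputs, so this rule does not apply to it. We find that the whole past costs exactly one extra regressor, to first order and in the worst case.

The contributions are as follows.

- **c1)** With a known model and log-concave noise, $N\ge128n_y$ samples give expected relative loss at most $cn_y/N$, both for the error covariance matrix and for the control cost (Theorem 1).
- **c2)** With a known model and Gaussian noise, the loss is at most $(n_y+1)/N+c(n_y/N)^{3/2}$. No method returning a linear time-invariant (LTI) controller improves the constant $n_y+1$ uniformly over stabilizable and detectable plants of all orders (Theorems 2 and 3).
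- **c3)** With an unknown model and sufficiently small Gaussian noise, one full-rank experiment of length $n_x+n_u+c(n_y+\log(1/\beta))/\epsilon$ gives relative loss $\epsilon$ with probability $1-\beta$. For $n_x\ge n_y+3$ and $\beta\le1/8$, the last term is necessary up to a constant factor (Theorems 4 and 5). Here the admissible noise level does depend on the plant.

*Notation:* $M'$ is the transpose and $M^*$ the conjugate transpose. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Matrix inequalities are in the semidefinite order. For random $X$, set $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

For a matrix function $g(z)=\sum_{k\in\mathbb Z}g_kz^k$ on the unit circle, $\int g$ is its average, $\|g\|_2^2=\int\|g\|_F^2$, and $[g]_+=\sum_{k\ge0}g_kz^k$. The variable $z$ represents a unit delay. For random $g$, define

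$$
\|g\|_{2,r}=\Big(\int\big(\mathbb E\|g(z)\|_F^r\big)^{2/r}\Big)^{1/2}.
$$

In particular, $\|g\|_{2,2}^2=\mathbb E\|g\|_2^2$.

## II. Preliminaries and Problem Formulation

### A. Problem formulation

We study the system

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}
$$

with $n_x$ states, $n_u$ inputs and $n_y$ outputs. The noises have covariances $N_x$ and $N_y$.

A *controller* is a strictly causal, finite-dimensional LTI system from $y$ to $u$. Its cost $J$ is the steady-state mean of $x'W_xx+u'W_uu$, with $J=\infty$ if the loop is not internally stable. The optimal cost is $J_*$.

**Assumption 1 (Riccati conditions).** The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. Also, $W_x,N_x\ge0$ and $W_u,N_y>0$. The matrices $[\lambda I-A\ \ N_x]$ and $[\lambda I-A'\ \ W_x]$ have full row rank whenever $|\lambda|=1$.

**Assumption 2 (Noise).** We have $w(t)=N_x^{1/2}\xi_w(t)$ and $v(t)=N_y^{1/2}\xi_v(t)$. The sequences $\xi_w$ and $\xi_v$ are independent of each other. Each is i.i.d., with zero mean, identity covariance and a log-concave density.

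*Remark 1.* Assumption 1 covers controllable and observable plants with positive definite weights and covariances. Assumption 2 covers both the Gaussian noise in the LQG analysis of [1] and the uniform noise in its simulations.

An offline experiment of length $T$ gives the matrices $X_0=[x(0)\cdots x(T-1)]$ and $X_1=[x(1)\cdots x(T)]$. Define $U_0,Y_0,W_0,V_0$ in the same way as $X_0$, and put $\Phi_0=[X_0'\ U_0']'$. Then

$$
X_1=[A\ B]\Phi_0+W_0,\qquad Y_0=CX_0+V_0. \tag{2}
$$

A *learner* is a measurable, possibly randomized, map from the data to a controller. Expectations of $J$ are over the offline data and this randomization.

**Problem 1.** With $N_x$ and $N_y$ unknown, how small can a learner make $J/J_*-1$, uniformly over plants?

### B. Model-based SDP for the Kalman gain

We use standard facts on Riccati equations and innovations [14]. Given the sign conditions on the weights and covariances, the remaining conditions in Assumption 1 are necessary and sufficient for the two algebraic Riccati equations to have stabilizing solutions.

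Let $P$ be the control solution and $\bar K$ the LQR gain. Let $\bar Z$ be the filtering solution, and set

$$
S=C\bar ZC'+N_y,\qquad \bar L=A\bar ZC'S^{-1}.
$$

For any $L$ with $A_L=A-LC$ Schur stable, consider the controller

$$
\hat x(t+1)=(A+B\bar K-LC)\hat x(t)+Ly(t),\qquad u(t)=\bar K\hat x(t). \tag{3}
$$

Its steady-state estimation error covariance $Z_L$ solves $Z_L=A_LZ_LA_L'+N_x+LN_yL'$. Completing the square gives its cost:

$$
J(L)=\operatorname{tr}(PN_x)+\operatorname{tr}(G_JZ_LG_J'),\qquad G_J=(W_u+B'PB)^{1/2}\bar K. \tag{4}
$$

We have $Z_{\bar L}=\bar Z$ and $J(\bar L)=J_*$.

Define

$$
\begin{aligned}
F_L(z)&=(I-zA_L)^{-1}[N_x^{1/2}\ \ {-LN_y^{1/2}}],\qquad F=F_{\bar L},\\
H(z)&=S^{-1/2}\big(zCF(z)+[0\ \ N_y^{1/2}]\big).
\end{aligned}
$$

Thus $F_L$ maps $\xi=(\xi_w,\xi_v)$ to the next estimation error, and $Z_L=\int F_LF_L^*$. The function $H$ maps $\xi$ to the normalized Kalman innovation. The innovation is white, and the next Kalman error is uncorrelated with its present and past values. These two facts read

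$$
HH^*=I,\qquad [FH^*]_+=0. \tag{5}
$$

Multiplication by $I-zA_L$ verifies that

$$
F_L=F+Q_LH,\qquad Q_L(z)=-(I-zA_L)^{-1}(L-\bar L)S^{1/2}. \tag{6}
$$

By (5), the cross terms in $\int F_LF_L^*$ vanish, so

$$
Z_L=\bar Z+\int Q_LQ_L^*. \tag{7}
$$

The Kalman SDP of [1] can be written, with $\Pi=\Sigma L$, as

$$
\begin{aligned}
\min_{\Sigma,\Pi,\Upsilon}\quad&\operatorname{tr}(N_x\Sigma)+\operatorname{tr}(N_y\Upsilon)\\
\text{s.t.}\quad&
\begin{bmatrix}\Sigma-I&(\Sigma A-\Pi C)'\\ \Sigma A-\Pi C&\Sigma\end{bmatrix}\ge0,\qquad
\begin{bmatrix}\Upsilon&\Pi'\\ \Pi&\Sigma\end{bmatrix}\ge0.
\end{aligned} \tag{8}
$$

The constraints say that $\Sigma\ge I+A_L'\Sigma A_L$ with $\Sigma>0$, and that $\Upsilon\ge L'\Sigma L$. Hence $A_L$ is Schur stable, and the least objective for a given $L$ is $\operatorname{tr}Z_L$. By (7), under Assumption 1 the minimum is attained and every minimizer gives $L=\bar L$.

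### C. Relevant results from analysis and probability

The first lemma is the vector-valued M. Riesz theorem. It applies because $L^8$ with values in a Hilbert space is a UMD space, with a constant independent of the measure space and of the dimension.

**Lemma 1 ([15, Chapters 4 and 5]).** For random matrix functions of any size, $\|[g]_+\|_{2,8}\le c\|g\|_{2,8}$.

**Lemma 2.** The following hold in every dimension.

(a) [16] If $\xi$ is log-concave and $f$ is a real polynomial of degree at most four, then $\|f(\xi)\|_{L^{16}}\le c\,\mathbb E|f(\xi)|$.

(b) [17], [18] Let $g$ have independent, centered, log-concave entries of unit variance. For a fixed orthogonal projector $\Psi$ of rank $N$ and all $t>0$,

$$
\mathbb P(\|\Psi g\|^2\le tN)\le(ct)^{N/2}.
$$

(c) [19] Let $\Gamma$ be the sample second-moment matrix of $N\ge k$ independent standard Gaussian vectors in $\mathbb R^k$. For $t>0$ and $\rho=(\sqrt k+t)/\sqrt N$,

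$$
\mathbb P(\|\Gamma-I\|>2\rho+\rho^2)\le2e^{-t^2/2}.
$$

Consequently, $\|\Gamma-I\|_{L^r}\le c\sqrt{(k+r)/N}$ for $1\le r\le N$.

In (b), each entry has density at most one [17]. The density of $\Psi g$ on the range of $\Psi$ is therefore at most $c^N$ [18], and integration over a ball gives the bound.

## III. LQG Control Using a Known Model and Sampled Noise

In this section $(A,B,C)$ is available, for example from noise-free data as in [1, Section III]. A noisy experiment then reveals $W_0$ and $V_0$ through (2).

Fix a deterministic orthogonal projector $\Psi\in\mathbb R^{T\times T}$ of rank $N$, and set

$$
\hat N_x=\frac1NW_0\Psi W_0',\qquad \hat N_y=\frac1NV_0\Psi V_0'. \tag{9}
$$

The natural choice here is $\Psi=I$ and $N=T$. General projectors are needed in Section IV. Let $\hat L$ be the gain obtained from (8) with (9) in the objective. Both $Z_{\hat L}$ and $J(\hat L)$ are evaluated under the true covariances.

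### A. A bound free of the plant

Let $\Xi_w$ have columns $\xi_w(0),\dots,\xi_w(T-1)$, and put $\Gamma_w=\Xi_w\Psi\Xi_w'/N$. Then $\hat N_x=N_x^{1/2}\Gamma_wN_x^{1/2}$. Define $\Gamma_v$ likewise, and set

$$
\Gamma=\operatorname{diag}(\Gamma_w,\Gamma_v),\qquad M=H\Gamma H^*,\qquad D=F(\Gamma-I)H^*.
$$

We first apply the Wiener–Hopf method to obtain exact formulas for the error of the learned filter. They do not require $\Gamma$ to be close to $I$, or even invertible.

**Lemma 3.** Suppose Assumption 1 holds for both $(N_x,N_y)$ and $(\hat N_x,\hat N_y)$. Put $Q=Q_{\hat L}$. There is a matrix function $R$ with $R^*R=M^{-1}$ on the unit circle such that

$$
Q=-[DR^*]_+R. \tag{10}
$$

Moreover,

$$
Q=-[D]_+-[Q(M-I)]_+. \tag{11}
$$

*Proof.* The gain $\hat L$ is the Kalman gain for a noise $\xi$ of covariance $\Gamma$. Let $\hat S>0$ be the corresponding innovation covariance. By (6), the normalized innovation has transfer function $RH$, where

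$$
R(z)=\hat S^{-1/2}\big(S^{1/2}+zCQ(z)\big).
$$

This function is analytic on the closed unit disc. So is its inverse, since

$$
\det\big(I-zC(I-zA_{\hat L})^{-1}(\hat L-\bar L)\big)=\frac{\det(I-zA_{\bar L})}{\det(I-zA_{\hat L})}
$$

has no zeros there.

We have $F_{\hat L}\Gamma H^*=FH^*+D+QM$. The counterpart of (5) for covariance $\Gamma$ is therefore

$$
RMR^*=I,\qquad [(FH^*+D+QM)R^*]_+=0. \tag{12}
$$

The first identity gives $R^*R=M^{-1}$ and $MR^*=R^{-1}$.

Both $R^*$ and $(R^*)^{-1}$ contain only nonpositive powers of $z$. Multiplication by either preserves the property $[g]_+=0$. In particular, $[FH^*R^*]_+=0$. Since $QR^{-1}$ is analytic, (12) becomes $[DR^*]_++QR^{-1}=0$, which is (10).

Removing the factor $R^*$ from the second identity in (12) and using (5) gives $[D+QM]_+=0$. This is (11). ∎

At any one frequency, $M(z)$ involves the samples only through subspaces of dimension at most $2n_y$. The next lemma, proved in the Appendix, provides the estimates needed at a fixed frequency.

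**Lemma 4.** Let Assumption 2 hold and $N\ge128n_y$. Let $\Gamma_\circ$ be $\Gamma_w$ or $\Gamma_v$.

(a) For a fixed nonzero real subspace $\mathcal U$ of dimension at most $2n_y$, the number $\lambda=\min\{a'\Gamma_\circ a:a\in\mathcal U,\ \|a\|=1\}$ satisfies $\|1/\lambda\|_{L^8}\le c$.

(b) For fixed complex row vectors $a,b$,

$$
\mathbb E|a(\Gamma_\circ-I)b^*|^2\le c\|a\|^2\|b\|^2/N.
$$

For Gaussian noise, the left side equals $(\|a\|^2\|b\|^2+|ab'|^2)/N$.

**Theorem 1 (Plant-independent loss).** Let Assumptions 1 and 2 hold and $N\ge128n_y$. Almost surely, the gain $\hat L$ exists, is unique, and makes $A-\hat LC$ Schur stable. Moreover,

$$
\bar Z\le\mathbb EZ_{\hat L}\le\Big(1+\frac{cn_y}N\Big)\bar Z,\qquad \mathbb EJ(\hat L)\le\Big(1+\frac{cn_y}N\Big)J_*.
$$

*Proof.* We first check Assumption 1 for the sample covariances. Lemma 4(a) gives $\hat N_y>0$ almost surely.

Consider an eigenvalue of $A$ on the unit circle. By detectability, $C$ is injective on its right eigenspace. Its left eigenspace therefore has dimension at most $n_y$. For each left eigenvector $\ell$, Assumption 1 gives $\ell N_x^{1/2}\ne0$. The real and imaginary parts of all these rows span a space of dimension at most $2n_y$. By Lemma 4(a), $\Gamma_w$ is almost surely positive definite on that space. Hence $\ell\hat N_x\ell^*>0$ for all such $\ell$. This proves the first assertion and allows us to use Lemma 3.

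Next, fix $z$ on the unit circle and split $H=[H_w\ H_v]$ and $F=[F_w\ F_v]$. Let $\mathcal U_w$ be spanned by the real and imaginary parts of the rows of $H_w(z)$, and define $\mathcal U_v$ likewise. Let $\lambda_w,\lambda_v$ be as in Lemma 4(a), ignoring a block whose subspace is zero. Since $HH^*=I$,

$$
M(z)=H_w\Gamma_wH_w^*+H_v\Gamma_vH_v^*\ge\min\{\lambda_w,\lambda_v\}I.
$$

As $\|R(z)\|^2=\|M(z)^{-1}\|$, we obtain

$$
\sup_{|z|=1}\|R(z)\|_{L^{16}}\le c. \tag{13}
$$

Let $G$ be any fixed real matrix with $n_x$ columns. We have

$$
GD=GF_w(\Gamma_w-I)H_w^*+GF_v(\Gamma_v-I)H_v^*, \tag{14}
$$

and the two terms are independent and centered. Apply Lemma 4(b) to each entry and use $\|H(z)\|_F^2=n_y$. This gives

$$
\mathbb E\|GD(z)\|_F^2\le\frac{cn_y}N\|GF(z)\|_F^2.
$$

The quantity $\|GD(z)\|_F^2$ is a polynomial of degree at most four in the samples, whose joint law is log-concave. Lemma 2(a) yields

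$$
\|GD\|_{2,16}\le c\sqrt{n_y/N}\,\|GF\|_2. \tag{15}
$$

Now use (10). The first and third inequalities below follow from Hölder's inequality at each $z$ and (13). The second is Lemma 1, and the last is (15):

$$
\|GQ\|_{2,4}\le c\|[GDR^*]_+\|_{2,8}\le c\|GDR^*\|_{2,8}\le c\|GD\|_{2,16}\le c\sqrt{n_y/N}\,\|GF\|_2. \tag{16}
$$

By (7),

$$
\operatorname{tr}\big(G(Z_{\hat L}-\bar Z)G'\big)=\|GQ\|_2^2,\qquad \operatorname{tr}(G\bar ZG')=\|GF\|_2^2. \tag{17}
$$

Since $\mathbb E\|GQ\|_2^2\le\|GQ\|_{2,4}^2$, taking $G$ to be an arbitrary row proves the matrix bound. Taking $G=G_J$ and using (4) proves the cost bound. ∎

*Remark 2.* The supremum in (13) is outside the expectation. The proof never requires the sampled spectrum $M(z)$ to be well conditioned at all frequencies simultaneously. This is why neither the order nor the memory of the filter appears.

### B. The sharp constant for Gaussian noise

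**Theorem 2 (Gaussian upper bounds).** In Theorem 1, let the noise be Gaussian.

(a) Both factors $1+cn_y/N$ may be replaced by

$$
1+\frac{n_y+1}N+c\Big(\frac{n_y}N\Big)^{3/2}.
$$

(b) There is an absolute constant $c_0$ with the following property. Let $0<\beta<1/2$ and suppose that $\epsilon:=c_0(n_y+\log(1/\beta))/N\le1$. For each fixed $G$, with probability at least $1-\beta$,

$$
\operatorname{tr}(GZ_{\hat L}G')\le(1+\epsilon)\operatorname{tr}(G\bar ZG').
$$

In particular, $J(\hat L)\le(1+\epsilon)J_*$ with probability at least $1-\beta$.

*Proof.* By rotation invariance, we may take $\Psi=I$ and $T=N$. The norm $\|M(z)-I\|$ is at most the larger of the norms of $\Gamma_w-I$ and $\Gamma_v-I$ compressed to $\mathcal U_w$ and $\mathcal U_v$. Lemma 2(c), with $t=\sqrt N/16$ for the tail bound, gives for every $z$

$$
\|M(z)-I\|_{L^8}\le c\sqrt{n_y/N},\qquad \mathbb P\big(\|M(z)-I\|>\tfrac12\big)\le4e^{-N/512}. \tag{18}
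$$

(a) Apply the Gaussian identity in Lemma 4(b) to (14). Since $\|H_j\|_F^2\le n_y$ and $\|H_j\|\le1$,

$$
N\,\mathbb E\|GD(z)\|_F^2=\sum_{j\in\{w,v\}}\big(\|GF_j\|_F^2\|H_j\|_F^2+\|GF_jH_j'\|_F^2\big)\le(n_y+1)\|GF(z)\|_F^2.
$$

The map $[\cdot]_+$ is a contraction for $\|\cdot\|_2$. Hence (11), (16) and (18) give

$$
\begin{aligned}
\|GQ\|_{2,2}&\le\|GD\|_{2,2}+\|GQ\|_{2,4}\sup_z\|M(z)-I\|_{L^4}\\
&\le\Big(\sqrt{\frac{n_y+1}N}+\frac{cn_y}N\Big)\|GF\|_2.
\end{aligned}
$$

Squaring and using (17) proves (a).

(b) Define

$$
Y=\big\|GQ(M-I)\mathbf 1_{\{\|M-I\|>1/2\}}\big\|_2.
$$

By (11), $\|GQ\|_2\le\|GD\|_2+\frac12\|GQ\|_2+Y$. Thus

$$
\|GQ\|_2\le2\|GD\|_2+2Y. \tag{19}
$$

Each row of each term in (14) involves a compression of $\Gamma_w-I$ or $\Gamma_v-I$ to a fixed subspace of dimension at most $2n_y+2$. Take $r=2+\log(2/\beta)$, which is at most $N$ when $c_0$ is large. Lemma 2(c) and Minkowski's inequality in $L^{r/2}$, applied over rows and frequencies, give

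$$
\big(\mathbb E\|GD\|_2^r\big)^{1/r}\le c\sqrt{(n_y+r)/N}\,\|GF\|_2.
$$

By Markov's inequality, $\|GD\|_2$ exceeds $e$ times this bound with probability at most $e^{-r}\le\beta/2$.

Hölder's inequality with exponents $2,4,4$, together with (16) and (18), gives

$$
\mathbb EY^2\le c\,e^{-N/2048}\,\frac{n_y}N\|GF\|_2^2.
$$

For large $c_0$, it follows that $Y\le\sqrt{n_y/N}\,\|GF\|_2$ with probability at least $1-\beta/2$. Substituting both estimates into (19) and using (17) and (4) completes the proof. ∎

To state the converse, fix $n_y$ and define

$$
\mathcal R(N)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \big(\mathbb EJ/J_*-1\big).
$$

The supremum is over Gaussian instances satisfying Assumption 1 with $J_*>0$ and arbitrary $n_x,n_u$. The learner knows $(A,B,C,W_x,W_u)$. It runs an experiment of length $N$ from a deterministic initial state, possibly with adaptively chosen inputs.

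**Theorem 3 (Minimax constant).** For every $n_y\ge1$,

$$
\lim_{N\to\infty}N\,\mathcal R(N)=n_y+1.
$$

*Proof.* Theorem 2(a) gives the upper bound. For the lower bound we follow the general approach of [11]: write the excess cost as a squared estimation error and apply the van Trees inequality.

*A family with white outputs.* Fix an integer $d\ge2$ and $\eta\in(0,1)$. Consider symmetric $n_yd\times n_yd$ matrices $\Theta$, partitioned into $d\times d$ blocks $\Theta^{ll'}$. Let $\mathcal V$ be the subspace in which every block has zero sum along each of its $2d-1$ diagonals.

For $\Theta\in\mathcal V$ with $\|\Theta\|<\eta$, let $\omega(t)$ be i.i.d. $\mathcal N(0,I+\Theta)$, with entries $\omega_{l,j}(t)$ for $l\le n_y$ and $j\le d$. The state is

$$
x(t)=\big(\omega(t-1),\dots,\omega(t-2d),\zeta(t)\big),
$$

the input is scalar, and

$$
\begin{aligned}
y_l(t)&=d^{-1/2}\sum_{j=1}^d\omega_{l,j}(t-j)+v_l(t),\\
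s(t)&=d^{-1/2}\sum_{i=1}^d\omega_{1,i}(t-2d-1+i),\\
\zeta(t+1)&=s(t)+u(t).
\end{aligned}
$$

Take $N_y=\eta I$ and stage cost $\zeta^2+\eta u^2$. The matrix $A$ is nilpotent, so Assumption 1 holds. Only $N_x$ depends on $\Theta$. The experiment depends on $\Theta$ only through $N$ independent samples of $\omega$.

The zero diagonal sums imply that, in steady state, $y$ is white with covariance $(1+\eta)I$ and $\mathbb Es^2=1$.

For $1\le m\le2d-1$, let $E_m$ be the $d\times d$ indicator matrix of the antidiagonal $i+j=2d+1-m$. With the Frobenius inner product,

$$
\psi_{m,l}:=\mathbb E[s(t)y_l(t-m)]=d^{-1}\langle E_m,(I+\Theta)^{1l}\rangle.
$$

For larger $m$, this covariance is zero.

The input does not affect $y$, so a stabilizing controller is a stable filter $u(t)=\sum_{m\ge1,l}k_{m,l}y_l(t-m)$. Its cost is

$$
J=1+2\sum k_{m,l}\psi_{m,l}+(1+\eta)^2\sum k_{m,l}^2.
$$

We have $J_*\le1$. Also $J_*>0$, because $(s+u)^2+\eta u^2\ge\eta s^2/(1+\eta)$. Setting $\hat\psi_{m,l}=-(1+\eta)^2k_{m,l}$ and completing the square gives

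$$
J/J_*-1\ge J-J_*=(1+\eta)^{-2}\sum_{m,l}(\hat\psi_{m,l}-\psi_{m,l})^2. \tag{20}
$$

*The gradients of the targets.* Let $\tilde E_m$ be the orthogonal projection of $E_m$ onto the matrices with zero diagonal sums. It is symmetric. A diagonal of length $\ell$ meets exactly $\ell$ antidiagonals, each in one entry. It therefore contributes $\ell\cdot\ell^{-1}=1$ to $\sum_m\|E_m-\tilde E_m\|_F^2$. Hence

$$
\sum_m\|\tilde E_m\|_F^2=d^2-(2d-1)=(d-1)^2.
$$

Let $\Delta_{m,l}\in\mathcal V$ be the gradient of the affine function $\psi_{m,l}$ on $\mathcal V$. For $l=1$, its only nonzero block is $\tilde E_m/d$ in position $(1,1)$. For $l>1$, it has the block $\tilde E_m/(2d)$ in positions $(1,l)$ and $(l,1)$. Thus

$$
\sum_{m,l}\|\Delta_{m,l}\|_F^2=\Big(1+\frac{n_y-1}2\Big)\Big(1-\frac1d\Big)^2. \tag{21}
$$

*The information bound.* The Fisher information of one sample in a direction $\Delta$ is

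$$
\tfrac12\big\|(I+\Theta)^{-1/2}\Delta(I+\Theta)^{-1/2}\big\|_F^2\le\frac{\|\Delta\|_F^2}{2(1-\eta)^2}.
$$

Put a prior on $\{\Theta\in\mathcal V:\|\Theta\|<\eta\}$ whose density is the square of a smooth compactly supported function. Its information $\mathcal I(\Delta)$ in each direction is finite.

For $\Delta=\Delta_{m,l}\ne0$, the van Trees inequality [20] in direction $\Delta$ gives the following bound on the Bayes risk:

$$
\mathbb E(\hat\psi_{m,l}-\psi_{m,l})^2\ge\frac{\|\Delta\|_F^4}{N\|\Delta\|_F^2/(2(1-\eta)^2)+\mathcal I(\Delta)}.
$$

The right side does not depend on the learner. A learner that destabilizes with positive probability has infinite risk. Therefore (20) and (21) imply

$$
\liminf_{N\to\infty}N\,\mathcal R(N)\ge(n_y+1)\Big(\frac{1-\eta}{1+\eta}\Big)^2\Big(1-\frac1d\Big)^2.
$$

Let $\eta\to0$ and $d\to\infty$. ∎

*Remark 3 (Value of recorded states).* In this family the steady-state law of the output does not depend on $\Theta$, while the optimal controller does. No amount of steady-state input-output data can make the loss vanish throughout the family. Recording states offline, as in [1], is thus what makes a uniform bound possible.

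## IV. LQG Control Using One Noisy Trajectory

We now let $(A,B,C)$ be unknown as well. As in [1, Section IV], the guarantee concerns sufficiently small noise. Multiply both noises by $\sigma>0$, and keep a deterministic initial state and input sequence fixed. By linearity, decreasing $\sigma$ is equivalent to increasing the excitation. This reduces the model error, but the relative error of the sample covariances persists.

### A. A controller computed entirely from data

Let $\Phi_0^\dagger=[\Phi_1^\dagger\ \Phi_2^\dagger]$ be the Moore–Penrose inverse, where $\Phi_1^\dagger$ has $n_x$ columns. Set $N=T-n_x-n_u$ and $\Psi_0=I-\Phi_0^\dagger\Phi_0$. Compute

$$
[\hat A\ \hat B]=X_1\Phi_0^\dagger,\qquad \hat C=Y_0\Phi_1^\dagger,\qquad \hat N_x=\frac{X_1\Psi_0X_1'}N,\qquad \hat N_y=\frac{Y_0\Psi_0Y_0'}N.
$$

Let $\hat K$ be the LQR gain of $(\hat A,\hat B)$, and obtain $\hat L$ from (8) with all matrices replaced by their estimates. The controller is

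$$
\hat x(t+1)=(\hat A+\hat B\hat K-\hat L\hat C)\hat x(t)+\hat Ly(t),\qquad u(t)=\hat K\hat x(t). \tag{22}
$$

If a design step fails, set $J=\infty$.

Let $\Phi^\circ$ be the matrix $\Phi_0$ that the same experiment would produce without noise. We require

$$
\operatorname{rank}\Phi^\circ=n_x+n_u. \tag{23}
$$

For a controllable pair, such experiments exist for every $T\ge n_x+n_u$ [21].

**Theorem 4 (Sufficient experiment length).** Fix the weights, the experiment, and laws of $\xi_w,\xi_v$ satisfying Assumption 2. Let $\mathcal K$ be a compact set of tuples $(A,B,C,N_x,N_y)$ satisfying Assumption 1, (23) and $J_*>0$. Let $0<\epsilon\le1$ and $0<\beta<1/2$. For a suitable absolute constant $c$, suppose that

$$
T\ge n_x+n_u+\frac c\epsilon\times
\begin{cases}
n_y+\log(1/\beta)&\text{for Gaussian noise},\\
n_y/\beta&\text{for general log-concave noise}.
\end{cases}
$$

Then there is $\delta>0$ such that the following holds for every $0<\sigma\le\delta$ and every instance in $\mathcal K$. With probability at least $1-\beta$, controller (22) stabilizes (1) and satisfies $J\le(1+\epsilon)J_*$.

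*Proof.* Suppose not. Then there are $\sigma_k\to0$ and instances converging in $\mathcal K$ whose failure probabilities exceed $\beta$. Drive all of them with the same samples $\xi_w,\xi_v$.

Almost surely, $\Phi_0$ converges to the matrix $\Phi^\circ$ of the limit instance. By (23), $\Psi_0$ converges to a deterministic projector $\Psi$ of rank $N$. By (2), $(\hat A,\hat B,\hat C)$ converges to the limit plant. Equation (2) also gives

$$
X_1\Psi_0=W_0\Psi_0,\qquad Y_0\Psi_0=V_0\Psi_0.
$$

Hence $\sigma_k^{-2}(\hat N_x,\hat N_y)$ converges to the pair (9) of the limit instance at unit noise level.

The proof of Theorem 1 shows that this limit pair almost surely satisfies Assumption 1. That assumption is an open condition among instances with semidefinite covariances. Stabilizing Riccati solutions are continuous there, by the implicit function theorem. Furthermore, a common scaling of the two covariances changes neither the Kalman gain nor the ratio $J/J_*$ of a fixed controller.

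It follows that (22) converges almost surely to the stabilizing controller of Theorem 1, and that $J/J_*$ converges to its cost ratio. For large $c$, this limit exceeds $1+\epsilon/2$ with probability at most $\beta/2$. This follows from Theorem 2(b) for Gaussian noise, and from Theorem 1 and Markov's inequality in general. By Fatou's lemma, the upper limit of the failure probabilities is at most $\beta/2$, a contradiction. ∎

### B. Necessity of the additional samples

The next theorem shows that the samples spent on the model cannot also be used for the covariances. For $N\ge n_y$, define

$$
p_N(\epsilon)=\mathbb P\big(\chi^2_{n_y}/\chi^2_{N-n_y+1}>\epsilon\big),
$$

with independent chi-squared variables. For $0\le N<n_y$, put $p_N(\epsilon)=1$.

**Theorem 5 (Necessary experiment length).** Let $n_x\ge n_y+3$, $n_u\ge1$ and $N=T-n_x-n_u\ge0$. Let $\epsilon>0$ and $0<\beta<p_N(\epsilon)$. There are positive definite weights and a controllable pair with the following property.

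For every experiment satisfying (23) for this pair, there is a compact set $\mathcal K$ of controllable and observable Gaussian instances, with positive definite covariances and satisfying (23), such that for all sufficiently small $\sigma$ every learner has

$$
\mathbb P\big(J>(1+\epsilon)J_*\big)>\beta
$$

on some instance in $\mathcal K$.

*Proof.* Write $n=n_x$ and $\phi=(x,u)$. For $\eta>0$, $a\in\mathbb R^{n+n_u}$ and $b\in\mathbb R^{n_y}$, consider

$$
\begin{aligned}
x_1^+&=\eta x_n+w_1,\\
x_i^+&=\eta x_{i-1}+w_i\qquad(2\le i\le n-3),\\
x_{n-2}^+&=\eta x_{n-3}+a'\phi+w_{n-2},\\
x_{n-1}^+&=x_{n-2}+w_{n-1},\\
x_n^+&=x_{n-1}+u_1+w_n,\\
y&=(x_1,\dots,x_{n_y})+v.
\end{aligned}
$$

Let $(w_1,\dots,w_{n_y})=\sigma g$ and $w_{n-2}=\sigma(b'g+g_0)$, where $(g,g_0)$ is standard Gaussian. All remaining noise entries are independent Gaussians of variance $\sigma^2\eta$. The stage cost is $x_n^2+\eta(\|x\|^2+\|u\|^2)$. At $a=0$, the state matrix is a cyclic shift with nonzero weights, so the plant is controllable and observable.

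*Cost estimates.* For a stabilizing controller, let $k'$ be the coefficient of $y(t-1)$ in $u_1(t)$. Then $x_n(t+3)$ equals $\sigma((b+k)'g(t)+g_0(t))$ plus terms independent of $(g(t),g_0(t))$. Therefore

$$
J\ge\sigma^2(1+\|b+k\|^2). \tag{24}
$$

This is trivially true for a nonstabilizing controller as well.

At $\eta=0$ and $a=0$, take $u_1(t)=-b'y(t-1)$ and set the other inputs to zero. The closed loop is nilpotent and its cost is $\sigma^2$. By continuity,

$$
J_*\le\sigma^2(1+o(1))\quad\text{as }\eta\to0, \tag{25}
$$

uniformly for $\|a\|\le\eta$ and $b$ in a bounded set.

*Choice of parameters.* Let $\mathcal W$ be a standard $n_y\times n_y$ Wishart matrix with $N$ degrees of freedom. Let $h$ be an independent standard Gaussian vector. For $N\ge n_y$, the variable $h'\mathcal W^{-1}h$ has the law of $\chi^2_{n_y}/\chi^2_{N-n_y+1}$ [13, Section 5.2]. For $N<n_y$, the matrix $\mathcal W$ is singular. In both cases, monotone convergence lets us choose $\epsilon'>\epsilon$ and $\tau>0$ with

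$$
\beta':=\mathbb P\big(h'(\mathcal W+\tau^{-2}I)^{-1}h>\epsilon'\big)>\beta.
$$

Choose $\rho$ with $\mathbb P(\tau\|h\|>\rho)<\beta'-\beta$. By (25), choose $\eta$ such that

$$
(1+\epsilon)J_*\le\sigma^2(1+\epsilon')\qquad\text{for }\|a\|\le\eta,\ \|b\|\le\rho. \tag{26}
$$

This fixes the weights, and the pair in the statement is the one with $a=0$. Given the experiment, let $\mathcal K=\{\|a\|\le\eta',\ \|b\|\le\rho\}$. Here $0<\eta'\le\eta$ is small enough to preserve controllability, observability and (23).

*The posterior.* Draw $a\sim\mathcal N(0,\sigma I)$ and $b\sim\mathcal N(0,\tau^2I)$ independently. The data determine $\mathcal G=[g(0)\cdots g(T-1)]$. The likelihood depends on $(a,b)$ only through the Gaussian regressions

$$
x_{n-2}(t+1)-\eta x_{n-3}(t)=a'\phi(t)+\sigma b'g(t)+\sigma g_0(t).
$$

The posterior is therefore Gaussian. A Schur complement gives the precision matrix of its $b$-marginal:

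$$
\Lambda_\sigma=\tau^{-2}I+\mathcal G\big(I-\Phi_0'(\Phi_0\Phi_0'+\sigma I)^{-1}\Phi_0\big)\mathcal G'.
$$

As $\sigma\to0$, the matrix $\Phi_0$ converges in probability to the deterministic full-rank matrix $\Phi^\circ$ at $a=0$. Hence $\Lambda_\sigma$ converges in law to $\tau^{-2}I+\mathcal W$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [22]. Every learner thus satisfies

$$
\mathbb P(\|b+k\|^2>\epsilon')\ge\mathbb P(h'\Lambda_\sigma^{-1}h>\epsilon'),
$$

where $h$ is independent of the data. The right side does not depend on the learner and tends to $\beta'$. The prior probability of $(a,b)\notin\mathcal K$ tends to $\mathbb P(\tau\|h\|>\rho)<\beta'-\beta$.

For small $\sigma$, the event that $(a,b)\in\mathcal K$ and $\|b+k\|^2>\epsilon'$ therefore has probability greater than $\beta$. On this event, (24) and (26) give $J>(1+\epsilon)J_*$. Some instance in $\mathcal K$ must then fail with probability greater than $\beta$. ∎

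*Remark 4 (Matching lengths).* For $N\ge n_y$, Markov's inequality applied to the denominator gives $p_N(\epsilon)\ge\frac12\mathbb P(\chi^2_{n_y}>2N\epsilon)$. The median of $\chi^2_{n_y}$ is at least a constant multiple of $n_y$, and its tail dominates that of $\chi_1^2$. Hence, for $\beta\le1/8$, Theorem 5 applies whenever $N\epsilon$ is below a small absolute multiple of $n_y+\log(1/\beta)$. For $\epsilon\le1$ and $n_x\ge n_y+3$, the worst-case length of a fixed full-rank experiment with Gaussian noise is thus, in the small-noise limit,

$$
T=n_x+n_u+\Theta\Big(\frac{n_y+\log(1/\beta)}\epsilon\Big).
$$

## V. Examples

Both examples concern the filter and can be evaluated in closed form.

### A. A filter with long memory

Take a scalar plant with $A=C=N_y=1$, $N_x=q$ and Gaussian noise. For $0<L<2$,

$$
Z_L=\frac{q+L^2}{2L-L^2}.
$$

As $q\to0$, both $\bar L$ and $\bar Z$ are asymptotic to $\sqrt q$. A gain computed from a fixed positive guess of the covariances therefore has $Z_L/\bar Z\to\infty$.

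With sample covariances, put $f=\Gamma_w/\Gamma_v$. Then $\hat L\sim\sqrt{qf}$, and

$$
Z_{\hat L}/\bar Z\longrightarrow\tfrac12\big(f^{1/2}+f^{-1/2}\big).
$$

The mean of this limit is $1+1/(2N)+O(N^{-2})$. A fixed number of samples suffices although the filter memory, of order $q^{-1/2}$, grows without bound.

### B. Bounded noise without log-concavity

Boundedness alone cannot replace log-concavity in Theorem 1. Let $A$ consist of $m$ planar rotations with distinct angles in $(0,\pi)$. Let the single output sum the first coordinates of the blocks, so that $(A,C)$ is observable.

Let the blocks of $w(t)$ be independent. Each is zero with probability $1/2$ and otherwise uniform on the unit circle. Then $N_x>0$. With probability $1-(1-2^{-N})^m$, however, some block receives no noise in $N$ samples. In that event the empirical filtering Riccati equation has no stabilizing solution. For fixed $N$, this probability tends to one as $m\to\infty$.

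## VI. Conclusions

This paper determined how many noise samples are needed to supply the covariances in the Kalman SDP of [1]. With a known model and log-concave noise, the expected relative loss is $O(n_y/N)$ for $N\ge128n_y$, uniformly over plants satisfying the Riccati conditions. For Gaussian noise, the asymptotic minimax constant is $n_y+1$, and sample covariances attain it. With an unknown model and small noise, the corresponding probability bounds hold with $N=T-n_x-n_u$. The other absolute constants were not optimized, and no explicit value was derived for the admissible noise level in Theorem 4.

## VII. Appendix

*Proof of Lemma 4.* Part (a) uses a smoothing argument in the spirit of the lower-tail bounds for sample covariances in [23].

(a) Identify $\mathcal U$ with $\mathbb R^k$ and compress $\Gamma_\circ$ to it. Put $s=N/4$, so that $s\ge k$ and $s\ge32$. For a unit vector $a$, the projections $a'\xi(t)$ are independent, centered, log-concave and of unit variance. Lemma 2(b) gives $\mathbb P(a'\Gamma_\circ a\le t)\le(ct)^{2s}$. Integrating this bound yields $\mathbb E(a'\Gamma_\circ a)^{-s}\le2c^s$.

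Let $\mathbb B$ be the unit ball of $\mathbb R^k$, and define

$$
\mathcal J=\frac1{\operatorname{vol}\mathbb B}\int_{1/2\le\|a\|\le3/2}(a'\Gamma_\circ a)^{-s}\,da.
$$

Then $\mathbb E\mathcal J\le(3/2)^k4^s\cdot2c^s$. Since $k\le s$, this is at most $c^s$ after enlarging $c$.

Put $\tau=k^{-1}\operatorname{tr}\Gamma_\circ\ge\lambda$, and suppose first that $\lambda>0$. Consider the ball of radius $\rho=\frac12\sqrt{\lambda/\tau}$ centered at a unit eigenvector for $\lambda$. It lies in the domain of integration. The average of $a'\Gamma_\circ a$ over this ball is

$$
\lambda+\frac{\rho^2k\tau}{k+2}\le2\lambda.
$$

By Jensen's inequality,

$$
\mathcal J\ge\rho^k(2\lambda)^{-s}\ge\rho^s(2\lambda)^{-s}=4^{-s}(\lambda\tau)^{-s/2}.
$$

Applying this inequality to $\Gamma_\circ+tI$ and letting $t\downarrow0$ shows that $\lambda=0$ forces $\mathcal J=\infty$. Hence $\lambda>0$ almost surely, and $\|(\lambda\tau)^{-1}\|_{L^{s/2}}\le c$.

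The variable $\tau$ is a nonnegative quadratic polynomial in the samples with mean one. Lemma 2(a) gives $\|\tau\|_{L^{16}}\le c$. Since $s/2\ge16$,

$$
\|1/\lambda\|_{L^8}\le\|(\lambda\tau)^{-1}\|_{L^{16}}\|\tau\|_{L^{16}}\le c.
$$

(b) Write $\xi_t$ for the samples. Since $\operatorname{tr}\Psi=N$,

$$
N\,a(\Gamma_\circ-I)b^*=\sum_t\Psi_{tt}\,a(\xi_t\xi_t'-I)b^*+\sum_{r<t}\Psi_{rt}\,a(\xi_r\xi_t'+\xi_t\xi_r')b^*.
$$

The summands are centered and mutually uncorrelated, because the samples are independent and centered. By Cauchy–Schwarz and Lemma 2(a), each random factor has second moment at most $c\|a\|^2\|b\|^2$. The bound follows from $\sum_{r,t}\Psi_{rt}^2=N$.

For Gaussian samples, rotation invariance reduces to $\Psi=I$ and $T=N$. The Gaussian fourth-moment formula gives

$$
\mathbb E|a\xi\xi'b^*|^2=\|a\|^2\|b\|^2+|ab^*|^2+|ab'|^2.
$$

Subtracting $|ab^*|^2$ and dividing by $N$ proves the stated identity. ∎

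## References

[1] W. Liu, J. Sun, G. Wang, F. Bullo, and J. Chen, "Learning robust data-based LQG controllers from noisy data," arXiv:2305.01417, 2023.

[2] C. De Persis and P. Tesi, "Low-complexity learning of linear quadratic regulators from noisy data," *Automatica*, vol. 128, 2021.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] R. K. Mehra, "On the identification of variances and adaptive Kalman filtering," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[5] K. A. Myers and B. D. Tapley, "Adaptive sequential estimation with unknown noise statistics," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[6] "An autocovariance least-squares-based data-driven Kalman filter for unknown systems," arXiv:2505.19077, 2025.

[7] S. Talebi, A. Taghvaei, and M. Mesbahi, "Data-driven optimal filtering for linear systems with unknown noise covariances," arXiv:2305.17836, 2023.

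[8] H. Li and Y.-H. Ni, "Policy optimization of finite-horizon Kalman filter with unknown noise covariance," arXiv:2310.15467, 2023.

[9] A. Tsiamis, N. Matni, and G. J. Pappas, "Sample complexity of Kalman filtering for unknown systems," arXiv:1912.12309.

[10] A. A. Al Makdah and F. Pasqualetti, "On the sample complexity of the linear quadratic Gaussian regulator," arXiv:2304.00381, 2023.

[11] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[12] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[13] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

[14] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[15] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I*. Springer, 2016.

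[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[18] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[21] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

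[22] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[23] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.
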